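\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbb V}
\newcommand{\LL}{\mathbb L^2}
\newcommand{\Dr}{\mathbb D}
\newcommand{\Dc}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathcal E}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title[No-regret controls in a star graph]{No-regret and low-regret controls of fractional Sturm--Liouville equations in a star graph: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fractional Sturm--Liouville equation, star graph, low-regret control, no-regret control, optimality system}

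\begin{abstract}
We consider the boundary control problem with unknown initial datum studied by Mophou, Moutamal and Warma for a space-time fractional equation on a star graph. Under their assumptions, we give a short self-contained proof that the low-regret and no-regret controls exist, are unique, and are characterized by optimality systems. It covers all orders $0<\alpha,\gamma<1$, with fluxes understood in integrated form when $\alpha\le1/2$. An exact error formula shows that the low-regret controls converge strongly. Our no-regret multiplier lies in a completion of $L^2$, whereas the original statement places it in $L^2$. We show that this clause of the original is false, by an example with $\alpha=5/6$, $\gamma=3/5$ and two identical Neumann edges.
\end{abstract}

\maketitle

\section{Introduction and problem setting}

Consider a star graph with edges $(a,b_i)$, $1\le i\le N$, where $N\ge2$. Fix $1\le m\le N$ and $T>0$, and put
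\[
\LL=\prod_{i=1}^NL^2(a,b_i),\qquad Y=L^2(0,T;\LL),\qquad U=\big(L^2(0,T)\big)^{N-1}.
\]
Given $\zeta>0$ and $f,y_d\in Y$, we want a control $v=(v^2,\dots,v^N)\in U$ that makes the cost
\[
J(v,y^0)=\|y(v,y^0)-y_d\|_Y^2+\zeta\|v\|_U^2
\]
small, although $y^0\in\LL$ is unknown. With the convention $v^1=0$, the state $y=y(v,y^0)$ solves
\begin{equation}\label{state}
\left\{
\begin{array}{ll}
\Dc_t^\gamma y^i+\Dc_{b_i^-}^\alpha(\beta^i\Dr_{a^+}^\alpha y^i)+q^iy^i=f^i\quad\text{in }(0,T)\times(a,b_i),&1\le i\le N,\\[3pt]
I_{a^+}^{1-\alpha}y^1(\cdot,a)=\dots=I_{a^+}^{1-\alpha}y^N(\cdot,a),\quad \sum_i(\beta^i\Dr_{a^+}^\alpha y^i)(\cdot,a)=0,\\[3pt]
I_{a^+}^{1-\alpha}y^i(\cdot,b_i)=v^i,&1\le i\le m,\\[3pt]
(\beta^i\Dr_{a^+}^\alpha y^i)(\cdot,b_i)=v^i,&m<i\le N,\\[3pt]
y(0,\cdot)=y^0.
\end{array}\right.
\end{equation}
Throughout, $0<\alpha,\gamma<1$, and the coefficients $\beta^i\in C[a,b_i]$ and $q^i\in L^\infty(a,b_i)$ are bounded below by a positive constant. For $\tau\ge0$ let
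\begin{equation}\label{regret}
J_\tau(v)=\sup_{y^0\in\LL}\Big(J(v,y^0)-J(0,y^0)-\tau\|y^0\|^2\Big).
\end{equation}
A minimizer of $J_\tau$ over $U$ is a \emph{low-regret control} if $\tau>0$, and a \emph{no-regret control} if $\tau=0$.

These notions are due to Lions \cite{Lions92,Lions00}. Nakoulima, Omrane and Velin \cite{NOV} developed them in an abstract setting, where they obtained weak convergence of the low-regret controls and a limit system with a multiplier in a completion. Optimal control of fractional Sturm--Liouville equations on a star graph with known data was studied in \cite{LMMW}.

Problem \eqref{state}--\eqref{regret} is the subject of Mophou, Moutamal and Warma \cite{MMW}. Their main result has four parts: existence and uniqueness of the low-regret control (Theorem 5.6 there), its optimality system (Theorem 5.7), its weak convergence to the no-regret control (Proposition 5.8), and an optimality system for the latter (Theorem 5.9). The proof takes weak limits in the state and adjoint equations, first along a minimizing sequence and then as $\tau\downarrow0$.

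The simplest treatment of such a problem known to us is that of Abdelli and Castro \cite{AC}, for the wave equation. They view the no-regret problem as a minimization on the kernel of a bounded operator, and the low-regret problem as its penalization. To prove convergence, they bound the controls, extract a weak limit, identify it by lower semicontinuity and uniqueness, and upgrade to strong convergence. A second compactness argument gives the multiplier under an observability inequality. Without that inequality they refer to \cite{NOV}, and they note that the multiplier need not then lie in the space of data.

We take the same view of the two problems, but need none of these limiting arguments. One orthogonal decomposition gives the no-regret control together with its optimality system. The Pythagorean theorem gives the exact error formula \eqref{error}, from which strong convergence is read off. The right-hand side of that formula is the familiar Tikhonov functional \cite{EHN}. What is needed about \eqref{state} is proved from scratch, by transposition \cite{Lions71} and by the eigenfunction method of Sakamoto and Yamamoto \cite{SY}. No result of \cite{MMW} is used.

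We obtain the first three parts in full, with strong convergence in place of weak. We do not obtain the fourth part as printed, because it is false: it asserts that a multiplier $\zeta_2$ exists in $Y$, and Theorem \ref{counter} gives a case where none does. We prove it with $\zeta_2$ in a completion of $Y$, and in that form the system is both necessary and sufficient.

Section \ref{prelim} fixes the notation, Section \ref{graph} solves the state equation, and Section \ref{control} proves the main theorem. Section \ref{example}, on which that proof does not depend, contains the counterexample. Section \ref{conclusion} adds two comments.

\section{Preliminaries}\label{prelim}

The Riemann--Liouville integral $I_{a^+}^\alpha\theta(x)=\Gamma(\alpha)^{-1}\int_a^x(x-x')^{\alpha-1}\theta(x')\,dx'$ is injective on $L^2(a,b)$. It is also compact, being a convolution with an integrable kernel. Its adjoint is $I_{b^-}^\alpha$, and orders add under composition. We write
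\[
\Dr_{a^+}^\alpha=\partial_xI_{a^+}^{1-\alpha},\qquad
\Dc_{b^-}^\alpha=-I_{b^-}^{1-\alpha}\partial_x,\qquad
\Dr_T^\gamma=-\partial_tI_{T^-}^{1-\gamma},\qquad
\Dc_t^\gamma h=\partial_tI_{0^+}^{1-\gamma}(h-h(0)).
\]

Let $H^\alpha_{a^+}(a,b)$ be the Hilbert space of all $\rho\in L^2(a,b)$ with $I_{a^+}^{1-\alpha}\rho\in H^1(a,b)$, with squared norm $\|\rho\|^2+\|\Dr_{a^+}^\alpha\rho\|^2$. Point values of $I_{a^+}^{1-\alpha}\rho$ are continuous in this norm. The identity
\[
\rho=I_{a^+}^{1-\alpha}\rho(a)\,\frac{(x-a)^{\alpha-1}}{\Gamma(\alpha)}+I_{a^+}^\alpha\Dr_{a^+}^\alpha\rho,
\]
whose first term must vanish if $\alpha\le1/2$, shows that the embedding into $L^2(a,b)$ is compact. Set
\begin{gather*}
\V=\Big\{\rho\in\prod_{i}H^\alpha_{a^+}(a,b_i):\ I_{a^+}^{1-\alpha}\rho^i(a)\text{ is independent of }i,\ \ I_{a^+}^{1-\alpha}\rho^i(b_i)=0\text{ for }i\le m\Big\},\\
\mathbb F(\rho,\varphi)=\sum_{i=1}^N\int_a^{b_i}\big(\beta^i\,\Dr_{a^+}^\alpha\rho^i\,\Dr_{a^+}^\alpha\varphi^i+q^i\rho^i\varphi^i\big)\,dx .
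\end{gather*}
Then $\mathbb F$ is an equivalent scalar product on $\V$. Let $\mathbb H$ be the closure of $\V$ in $\LL$; we do not need it to be all of $\LL$. By compactness, $\mathbb H$ has an orthonormal basis $(\varphi_j)$, which is also an $\mathbb F$-orthogonal basis of $\V$, with
\[
\mathbb F(\varphi_j,\varphi)=\lambda_j(\varphi_j,\varphi)\quad(\varphi\in\V),\qquad 0<\lambda_1\le\lambda_2\le\cdots .
\]
For $\rho\in\LL$ we write $\rho_j=(\rho,\varphi_j)$.

\begin{lemma}\label{flux}
Let $\rho\in\V$ and $F\in\LL$ satisfy $\mathbb F(\rho,\varphi)=(F,\varphi)$ for all $\varphi\in\V$. Then there are constants $c^i$, equal to $0$ for $i>m$, such that
\begin{equation}\label{integrated}
\beta^i\Dr_{a^+}^\alpha\rho^i=c^i+I_{b_i^-}^\alpha(F^i-q^i\rho^i).
\end{equation}
Moreover $\|\rho\|_\V+\sum_i|c^i|\le C\|F\|$.
\end{lemma}

\begin{proof}
Take $\varphi=I_{a^+}^\alpha\theta$ on the $i$th edge and $0$ on the others. This function is in $\V$ for all $\theta\in L^2$ if $i>m$, and for all $\theta$ of mean zero if $i\le m$. Hence $\beta^i\Dr_{a^+}^\alpha\rho^i-I_{b_i^-}^\alpha(F^i-q^i\rho^i)$ is orthogonal to all such $\theta$, which is \eqref{integrated}. The choice $\varphi=\rho$ bounds $\|\rho\|_\V$, and then \eqref{integrated} bounds $c^i$.
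\end{proof}

\begin{remark}
Identity \eqref{integrated} is the integrated form of
\[
\Dc_{b_i^-}^\alpha(\beta^i\Dr_{a^+}^\alpha\rho^i)+q^i\rho^i=F^i,\qquad(\beta^i\Dr_{a^+}^\alpha\rho^i)(b_i)=c^i .
\]
For $\alpha>1/2$ its right-hand side is continuous and equals $c^i$ at $b_i$. For $\alpha\le1/2$ a pointwise value need not exist, and the flux at $b_i$ is defined as the constant $c^i$ attached to $(\rho,F)$. The flux is also obtained from the integrated equation in \cite[proof of Theorem 4.12]{MMW}. We put
\[
(\B\rho)^i=I_{a^+}^{1-\alpha}\rho^i(b_i)-(\beta^i\Dr_{a^+}^\alpha\rho^i)(b_i),\qquad 2\le i\le N.
\]
The first term vanishes for $i\le m$ and the second for $i>m$.
\end{remark}

For $\lambda>0$ let $e_\lambda(t)=E_{\gamma,1}(-\lambda t^\gamma)$, where $E_{\gamma,1}$ is the Mittag-Leffler function. We use two classical scalar formulas \cite{GM}:
\begin{equation}\label{ML}
e_\lambda+\lambda I_{0^+}^\gamma e_\lambda=1,\qquad
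e_\lambda(t)=\int_0^\infty e^{-rt}\varrho_\lambda(r)\,dr,\quad\text{where }
\varrho_\lambda(r)=\frac1{\pi r}\operatorname{Im}\frac{r^\gamma e^{i\pi\gamma}}{r^\gamma e^{i\pi\gamma}+\lambda}>0 .
\end{equation}
Thus $e_\lambda$ decreases from $1$ to $0$. The function $\kappa_\lambda=-e_\lambda'$ is positive, has integral $1$, and has Laplace transform $\lambda/(z^\gamma+\lambda)$. Consequently $g\mapsto g-\kappa_\lambda*g$ is the inverse of $1+\lambda I_{0^+}^\gamma$ on $L^2(0,T)$.

\section{The state equation in a star graph}\label{graph}

\subsection{The homogeneous case}
Let $\mathcal A:\V\to\V^\star$ be the operator of the form $\mathbb F$. Consider
\begin{align}
\Dr_T^\gamma\phi+\mathcal A\phi&=g,\qquad I_{T^-}^{1-\gamma}\phi(T)=0,\label{backward}\\
\Dc_t^\gamma h+\mathcal Ah&=0,\qquad h(0)=z.\label{forward}
\end{align}
As in \cite{MMW}, a \emph{weak solution} belongs to $L^2(0,T;\V)$ and satisfies the equation in $L^2(0,T;\V^\star)$, and $I_{T^-}^{1-\gamma}\phi$, respectively $h$, belongs to $C([0,T];\LL)$.

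\begin{theorem}\label{wellposed}
For $g\in Y$, problem \eqref{backward} has a unique weak solution $\phi_g$, and $g\mapsto(\phi_g,\Dr_T^\gamma\phi_g,\B\phi_g)$ is bounded from $Y$ to $L^2(0,T;\V)\times Y\times U$. The operator $Rz=\sum_jz_je_{\lambda_j}\varphi_j$ is bounded from $\LL$ to $C([0,T];\LL)\cap L^2(0,T;\V)$. For $z\in\mathbb H$, $Rz$ is the unique weak solution of \eqref{forward}. The adjoint of $R:\LL\to Y$ is
\begin{equation}\label{Rstar}
R^*g=I_{T^-}^{1-\gamma}\phi_g(0)\in\mathbb H .
\end{equation}
\end{theorem}

\begin{proof}
Put $\theta_j=\Dr_T^\gamma\phi_j$. In coordinates, \eqref{backward} says that $\phi_j=I_{T^-}^\gamma\theta_j$ and $\theta_j+\lambda_jI_{T^-}^\gamma\theta_j=g_j$. The only solution is given by
\begin{equation}\label{coord}
\lambda_j\phi_j(t)=g_j(t)-\theta_j(t)=\int_t^T\kappa_{\lambda_j}(t'-t)g_j(t')\,dt'.
\end{equation}
Young's inequality gives $\lambda_j\|\phi_j\|\le\|g_j\|$ and $\|\theta_j\|\le2\|g_j\|$. So $\phi_g=\sum\phi_j\varphi_j$ converges in $L^2(0,T;\V)$, $\theta=\sum\theta_j\varphi_j$ converges in $Y$, and $I_{T^-}^{1-\gamma}\phi_g(t)=\int_t^T\theta$. Thus $\phi_g$ is a weak solution. Lemma \ref{flux} with $F=g(t)-\theta(t)$ bounds $\B\phi_g$.

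In coordinates, \eqref{forward} says that $h_j+\lambda_jI_{0^+}^\gamma h_j=z_j$, that is, $h_j=z_je_{\lambda_j}$. The series for $Rz$ converges in the two stated spaces, with norm at most $C\|z\|$, because $0\le e_\lambda\le1$ and
\[
\lambda\int_0^Te_\lambda^2\,dt\le\Gamma(\gamma)T^{1-\gamma}\lambda I_{0^+}^\gamma e_\lambda(T)\le\Gamma(\gamma)T^{1-\gamma}.
\]
Finally, $(e_{\lambda_j},g_j)=(e_{\lambda_j}+\lambda_jI_{0^+}^\gamma e_{\lambda_j},\theta_j)=\int_0^T\theta_j$, which is \eqref{Rstar}.
\end{proof}

\subsection{The non-homogeneous case}
The following is \cite[Definition 4.11]{MMW}, with each test function indexed by its right-hand side.

\begin{definition}
A function $y\in Y$ is a \emph{very-weak solution} of \eqref{state} if
\[
(y,g)_Y=(f,\phi_g)_Y+(v,\B\phi_g)_U+\big(y^0,I_{T^-}^{1-\gamma}\phi_g(0)\big)_{\LL}\qquad\text{for all }g\in Y.
\]
\end{definition}

The right-hand side is a bounded linear form in $g$. By the Riesz theorem there is exactly one very-weak solution, and
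\begin{equation}\label{affine}
y(v,y^0)=y(0,0)+Sv+Ry^0,
\end{equation}
where $S:U\to Y$ is the bounded operator defined by $S^*g=\B\phi_g$.

\section{Minimizers and optimality conditions}\label{control}

Let $\widehat Y$ be the Hausdorff completion of $Y$ for the seminorm $\|S^*g\|_U$. The map $S^*$, which sends a source to the boundary values of its adjoint state, extends to an isometry $\widehat Y\to U$. Let $\mathcal Z$ be the closure in $\widehat Y$ of the space $\Ran R$ of solutions of \eqref{forward}.

\begin{theorem}\label{main}
Let $0<\alpha,\gamma<1$, $\zeta>0$ and $f,y_d\in Y$.
\begin{enumerate}
\item[(a)] For every $\tau>0$ there is a unique low-regret control $u^\tau$. It is the only element of $U$ for which $y^\tau=y(u^\tau,0)$ and the weak solutions $\phi^\tau,h^\tau,p^\tau\in L^2(0,T;\V)$ of
\begin{equation}\label{system}
\left\{
\begin{aligned}
\Dr_T^\gamma\phi^\tau+\mathcal A\phi^\tau&=y^\tau-y(0,0),&\quad I_{T^-}^{1-\gamma}\phi^\tau(T)&=0,\\
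\Dc_t^\gamma h^\tau+\mathcal Ah^\tau&=0,& h^\tau(0)&=\tau^{-1/2}I_{T^-}^{1-\gamma}\phi^\tau(0),\\
\Dr_T^\gamma p^\tau+\mathcal Ap^\tau&=y^\tau-y_d+\tau^{-1/2}h^\tau,& I_{T^-}^{1-\gamma}p^\tau(T)&=0
\end{aligned}\right.
\end{equation}
satisfy
\begin{equation}\label{lowcond}
\zeta u^\tau+\B p^\tau=0 .
\end{equation}
\item[(b)] There is a unique no-regret control $u$. It is the only element of $U$ for which $y=y(u,0)$ and $\phi=\phi_{y-y(0,0)}$ satisfy
\begin{equation}\label{nocond}
I_{T^-}^{1-\gamma}\phi(0)=0,\qquad \zeta u+S^*(y-y_d+\zeta_2)=0\quad\text{for some }\zeta_2\in\mathcal Z .
\end{equation}
The multiplier $\zeta_2$ is unique.
\item[(c)] As $\tau\downarrow0$, we have the strong convergences $u^\tau\to u$ in $U$, $y^\tau\to y$ in $Y$, $\phi^\tau\to\phi$ in $L^2(0,T;\V)$, $h^\tau\to0$ in $C([0,T];\LL)\cap L^2(0,T;\V)$, and $\tau^{-1/2}h^\tau\to\zeta_2$ in $\widehat Y$.
\end{enumerate}
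\end{theorem}

\begin{proof}
Let $\mathcal N=S^*S+\zeta$. Give $U$ the equivalent scalar product $[v,w]=(\mathcal Nv,w)_U$, with norm $|\cdot|$, and put
\[
\Lambda=R^*S,\qquad L=\mathcal N^{-1}S^*R,\qquad \bar u=\mathcal N^{-1}S^*\big(y_d-y(0,0)\big).
\]
Then $[v,Lz]=(\Lambda v,z)$, and $\Lambda v=I_{T^-}^{1-\gamma}\phi_{Sv}(0)\in\mathbb H$ by \eqref{Rstar}. For $v\in U$ and $z\in\LL$, \eqref{affine} gives
\begin{align}
J(v,z)-J(0,z)&=|v|^2-2[\bar u,v]+2(\Lambda v,z),\label{expand}\\
\zeta v+S^*\big(y(v,0)-y_d+Rz\big)&=\mathcal N(v+Lz-\bar u).\label{gradient}
\end{align}

\textbf{Step 1: the low-regret control.} By \eqref{expand}, $J_\tau(v)=[v+\tau^{-1}L\Lambda v,v]-2[\bar u,v]$. Since $L\Lambda$ is self-adjoint and nonnegative for $[\cdot,\cdot]$, the unique minimizer is the unique solution of
\begin{equation}\label{normal}
u^\tau+Lz^\tau=\bar u,\qquad\text{where } z^\tau=\tau^{-1}\Lambda u^\tau .
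\end{equation}
In \eqref{system} we have $\tau^{-1/2}h^\tau=Rz^\tau$. So \eqref{normal} is equivalent to \eqref{lowcond}, by \eqref{gradient}.

\textbf{Step 2: the no-regret control.} By \eqref{expand}, $J_0(v)$ equals $|v-\bar u|^2-|\bar u|^2$ on $\ker\Lambda$ and $+\infty$ elsewhere. Its unique minimizer is the $[\cdot,\cdot]$-orthogonal projection $u$ of $\bar u$ on $\ker\Lambda$, characterized by
\begin{equation}\label{projection}
\Lambda u=0,\qquad \bar u-u\in\overline{\Ran L}.
\end{equation}
Now $S^*$ maps $\mathcal Z$ bijectively onto $\overline{\Ran S^*R}=\mathcal N\,\overline{\Ran L}$. By \eqref{gradient} with $z=0$, \eqref{projection} is therefore equivalent to \eqref{nocond}, and $\zeta_2$ is unique.

\textbf{Step 3: convergence.} For every $z\in\LL$, \eqref{normal} gives, in $U\times\LL$,
\[
\big(\bar u-u-Lz,\sqrt\tau\,z\big)=\big(u^\tau-u,\sqrt\tau\,z^\tau\big)+\big(-L(z-z^\tau),\sqrt\tau\,(z-z^\tau)\big).
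\]
The two pairs on the right are orthogonal, since $\Lambda(u^\tau-u)=\tau z^\tau$. As $h^\tau(0)=\sqrt\tau\,z^\tau$, we obtain
\begin{equation}\label{error}
|u^\tau-u|^2+\|h^\tau(0)\|^2=\min_{z\in\LL}\Big(|\bar u-u-Lz|^2+\tau\|z\|^2\Big).
\end{equation}
As $\tau\downarrow0$, the right-hand side decreases to $\operatorname{dist}(\bar u-u,\Ran L)^2=0$. With Theorem \ref{wellposed}, this gives the first four limits in (c). The fifth follows by subtracting the second equation of \eqref{nocond} from \eqref{lowcond}.
\end{proof}

\begin{remark}\label{compare}
The system in \cite[Theorem 5.9]{MMW} also contains the limit $h$ of $h^\tau$, which solves \eqref{forward} with a datum $\zeta_1$. By (c), this holds with $h=0$ and $\zeta_1=0$.

That theorem further asserts that $\zeta_2$ can be taken in $Y$. The second equation of \eqref{nocond} then reads $\zeta u+\B p=0$, with $p=\phi_{y-y_d+\zeta_2}$. Such a $\zeta_2\in Y$ exists if and only if $u\in S^*Y$. (The factor $\zeta$ is missing in \cite{MMW}, which does not affect this criterion.) The argument given there bounds $\tau^{-1/2}h^\tau$ in a dual norm equivalent to that of $\widehat Y$, and infers a bound in $Y$. This inference is not valid, and the next section shows that the assertion itself fails.
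\end{remark}

\section{Nonexistence of a square integrable multiplier}\label{example}

\begin{theorem}\label{counter}
Let $\alpha=5/6$, $\gamma=3/5$, $T,\zeta>0$, $f=0$ and $N\ge m+2$. Suppose that $b_i=a+1$ and $\beta^i=q^i=1$ for $i=N-1,N$. Then there is $y_d\in Y$ whose no-regret control does not belong to $S^*Y$.
\end{theorem}

We shall see that otherwise the orthogonal projection onto $(\ker\Lambda)^\perp$ would be bounded on a Sobolev space. At high frequencies this projection is conjugate to a Riesz projection, which is unbounded for the corresponding power weight.

\subsection{Reduction to a single edge}
Exchanging the last two edges commutes with $S$, $R$ and their adjoints. So it suffices to work with odd elements, which vanish on the other edges and take opposite values on these two. On odd elements, $S$ and $R$ are the operators of the one-edge problem
\[
\LL=L^2(0,1),\quad U=L^2(0,T),\quad \V=I_{0^+}^\alpha\LL,\quad
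\mathbb F(\rho,\rho)=\|\theta\|^2+\|\rho\|^2,\quad \B\rho=\int_0^1\theta\quad(\rho=I_{0^+}^\alpha\theta).
\]
From now on all notation refers to this problem, scalars are complex, and $U$ has its usual scalar product. Put $\mu_j=\B\varphi_j\in\R$ and $\Omega=\{\lambda_j^{5/7}:\mu_j\ne0\}$. By \eqref{coord},
\[
S^*R\varphi_j=\frac{\mu_j}{\lambda_j}\psi_{\lambda_j},\qquad\text{where }\psi_\lambda(t)=\int_t^T\kappa_\lambda(t'-t)e_\lambda(t')\,dt'\quad(0<t<T).
\]
Hence $M=(\ker\Lambda)^\perp=\overline{\Ran S^*R}$ is the closed span of the $\psi_\lambda$ with $\lambda=w^{7/5}$, $w\in\Omega$.

We regard $L^2(0,T)$ as a subspace of $L^2(\R)$ through extension by zero. Let $\nu=12/25$. Since $\nu<1/2$, this extension is bounded from the Sobolev space $H^\nu(0,T)$ to $H^\nu(\R)$ \cite[Chapter 1, \S11]{LM}.

\begin{lemma}\label{spectral}
We have $\sum_{w\in\Omega}w^{-1}<\infty$, $\#(\Omega\cap[n,2n])\to\infty$ as $n\to\infty$, and $S^*Y=H^\nu(0,T)$.
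\end{lemma}

\begin{proof}
\textbf{Step 1.} We have $\lambda_j=1+s_j^{-2}$, where the $s_j$ are the singular values of $I_{0^+}^\alpha$. This operator is a compression of the convolution on $\R/2\mathbb Z$ with $x^{\alpha-1}1_{(0,1)}/\Gamma(\alpha)$, whose Fourier coefficients are $O(|j|^{-\alpha})$. So $s_j=O(j^{-5/6})$ and $\lambda_j^{-5/7}=O(j^{-25/21})$. This proves the first claim.

\textbf{Step 2.} For $x\ge0$, the sum $\sum_j\mu_j^2/(x+\lambda_j)$ is the squared norm of $\B$ with respect to the form $\mathbb F+x(\cdot,\cdot)$. Dilating $(0,1)$ to length $\ell=(1+x)^{1/(2\alpha)}=(1+x)^{3/5}$ gives
\[
\sum_j\frac{\mu_j^2}{x+\lambda_j}=\frac{G(\ell)}\ell,\qquad
G(\ell)=\sup\Big\{\Big|\int_0^\ell\theta\Big|^2:\ \|\theta\|_{L^2(0,\ell)}^2+\|I_{0^+}^\alpha\theta\|_{L^2(0,\ell)}^2\le1\Big\}.
\]
The function $G$ is nondecreasing: translate $\theta$ to the right and extend it by zero. It is also bounded. Indeed, as $\alpha>1/2$, the Paley--Wiener theorem shows that $z^{\alpha-1}/(1+z)$ is the Laplace transform of some $\chi\in L^2(0,\infty)$. Then $1=e^{-t}+I_{0^+}^\alpha\chi(t)$, so that $\int_0^\ell\theta=(e^{-t}*\theta)(\ell)+(\chi*I_{0^+}^\alpha\theta)(\ell)$, and the Cauchy--Schwarz inequality applies. The sum is therefore asymptotic to $cx^{-3/5}$, with $c>0$.

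Karamata's Tauberian theorem \cite[Theorem 1.7.4]{BGT} says that if the Stieltjes transform of a positive measure on $[0,\infty)$ is asymptotic to $cx^{-\epsilon}$, with $c>0$ and $0<\epsilon<1$, then the mass of $[0,x]$ is asymptotic to $c'x^{1-\epsilon}$, with $c'>0$. Thus $\sum_{\lambda_j\le x}\mu_j^2\sim c'x^{2/5}$. The ratio of consecutive points of $\Omega$ must then tend to $1$, which proves the second claim. The two asymptotic relations also give, respectively, the upper and the lower bound in
\begin{equation}\label{square}
\sum_j\frac{\mu_j^2}{(x+\lambda_j)^2}\asymp(1+x)^{-8/5}\qquad(x\ge0).
\end{equation}

\textbf{Step 3.} For $\operatorname{Re}z>0$ put $A_j(z)=\mu_j/(z^\gamma+\lambda_j)$. For fixed $z$, the numbers $A_j(z)^2$ lie in a sector of opening $\pi\gamma<\pi$. Hence \eqref{square} gives
\[
\Big|\sum_jA_j(z)^2\Big|\asymp\sum_j|A_j(z)|^2\asymp(1+|z|)^{-2\nu}.
\]
Denote the Laplace transform by a tilde. By \eqref{coord}, after reversing time, $S^*Y$ consists of the restrictions to $(0,T)$ of the functions with transform $\sum_jA_j\tilde g_j$, where $g\in L^2(0,\infty;\LL)$. These functions lie in $H^\nu$. Conversely, let $v\in H^\nu(0,T)$. Then $(1+z)^\nu\tilde v$ is in the Hardy space of the half-plane. So $\tilde g_j=A_j\tilde v/\sum_lA_l^2$ defines an element $g$ of $L^2(0,\infty;\LL)$, and $\sum_jA_j\tilde g_j=\tilde v$.
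\end{proof}

\subsection{The structure of $M$}
We use two ideas from the theory of M\"untz spaces: the comparison of a finite interval with the half-line \cite{Schwartz}, and the passage to a model space (see \cite{FL}).

Let $\mathcal H\subset L^2(\R)$ be the space of boundary values $\eta\mapsto F(i\eta)$ of the Hardy space of $\{\operatorname{Re}z>0\}$. The functions $k_w(\eta)=(w+i\eta)^{-1}$, $w>0$, span a dense subspace of $\mathcal H$, and $(F,k_w)=2\pi F(w)$. Put
\[
\Theta(z)=\prod_{w\in\Omega}\frac{w-z}{w+z},\qquad
\K=\overline{\operatorname{span}}\{k_w:w\in\Omega\}=\mathcal H\ominus\Theta\mathcal H .
\]
On the closed half-plane, $|\Theta|\le1$ and $|\Theta'|\le\sum2/w<\infty$. On the imaginary axis, $|\Theta|=1$. On the rays $\arg z=\pm2\pi/7$ we have $|w+z|/|w-z|\le1+C|z|/w$, and hence $1/|\Theta(z)|\le e^{C|z|}$.

We write $\hat\chi(\xi)=\int e^{-i\xi t}\chi(t)\,dt$. We also use the Mellin transform
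\[
\M\chi(\sigma)=\Big(\int_0^\infty\chi(\pm\eta)\,\eta^{-1/2+i\sigma}\,d\eta\Big)_\pm,
\]
which is a multiple of a unitary map $L^2(\R)\to L^2(\R;\mathbb C^2)$.

\begin{lemma}\label{structure}
We have $WM=(1+Z-\E)\K$, for operators with the following properties.
\begin{itemize}
\item $W\chi(\eta)=d_\pm|\eta|^{2/3}\hat\chi(\pm|\eta|^{7/3})$ for $\pm\eta>0$, with constants $d_-=\overline{d_+}\ne0$. In particular $W$ is a multiple of a unitary operator on $L^2(\R)$.
\item $\M Z\M^{-1}$ is the multiplication by a continuous matrix function that vanishes at infinity.
\item $\E:\K\to L^2(\R)$ is compact.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1: the half-line.} Define $\Psi_\lambda$ like $\psi_\lambda$, with $T=\infty$. Then $\Psi_\lambda(t)=\Psi_1(\lambda^{1/\gamma}t)$, and by \eqref{ML},
\[
\Psi_1(t)=\int_0^\infty\frac{e^{-rt}\varrho_1(r)}{1+r^\gamma}\,dr\qquad(t>0).
\]
Hence $\M\hat\Psi_1=\omega\,\M k_1$, where, with $s=\frac12+i\sigma$,
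\begin{gather*}
\M k_1(\sigma)=\frac{\pi}{\cosh\pi\sigma}\big(e^{\pm(\pi\sigma/2-i\pi/4)}\big)_\pm,\\
\omega(\sigma)=\int_0^\infty\frac{\varrho_1(r)r^{s-1}}{1+r^\gamma}\,dr
=\frac{\sin\pi\gamma}{\pi\gamma}\int_0^\infty\frac{x^{(s-1)/\gamma}\,dx}{(x+1)(x+e^{i\pi\gamma})(x+e^{-i\pi\gamma})}
=\frac{\cos\frac{\pi s}2\,\cos\frac{\pi(s-\gamma)}2}{\gamma\,\sin\frac{\pi\gamma}2\,\sin\frac{\pi(1-s)}\gamma}.
\end{gather*}
These formulas follow from partial fractions and the identity $\int_0^\infty x^{-\epsilon}(x+c)^{-1}dx=\pi c^{-\epsilon}/\sin\pi\epsilon$, valid for $0<\operatorname{Re}\epsilon<1$ and $|\arg c|<\pi$.

The function $\omega$ is continuous and has no real zero, and $e^{2\pi|\sigma|/3}\omega(\sigma)$ has nonzero limits at $\pm\infty$. Moreover $(\M W\Psi_1)_\pm(\sigma)=\frac37d_\pm(\M\hat\Psi_1)_\pm(3\sigma/7)$, and $\frac37(\frac23+\frac12)=\frac12$. It follows that both $e^{\pi|\sigma|/2}\M W\Psi_1$ and $e^{\pi|\sigma|/2}\M k_1$ tend to nonzero multiples of $(1,0)$ at $+\infty$, and of $(0,1)$ at $-\infty$. Choose $d_+$ so that the limits at $+\infty$ agree. Since $\Psi_1$ is real, the limits at $-\infty$ then agree for $d_-=\overline{d_+}$.

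Let $Z$ be given by the matrix function $(\M W\Psi_1-\M k_1)(\M k_1)^*/|\M k_1|^2$, which is continuous and vanishes at infinity. Then $(1+Z)k_1=W\Psi_1$. Since $Z$ commutes with dilations,
\begin{equation}\label{dilate}
(1+Z)k_w=w^{2/3}W\Psi_\lambda,\qquad\lambda=w^{7/5}.
\end{equation}
The Mellin transform of any $k_w$, and hence of any element of $\mathcal H$, is a scalar function times $\M k_1$. Since $|\M W\Psi_1|\asymp|\M k_1|$, the operator $1+Z$ is bounded below on $\mathcal H$.

\textbf{Step 2: a pointwise bound.} For a finite sum $k=\sum_{w\in\Omega}c_ww^{-2/3}k_w$, put $D(x)=\sum c_w/(x+w^{7/5})$. We claim that
\begin{equation}\label{Dbound}
|\Theta(z_0)\,D(-z_0^{7/5})|\le C(1+|z_0|)^{4/15}\|k\|\qquad(\operatorname{Re}z_0\ge0,\ z_0\notin\R).
\end{equation}
The map $z\mapsto z^{7/5}$ is injective on the closed half-plane. By homogeneity and compactness, $|z^{7/5}-z_0^{7/5}|\ge c|z-z_0||z|^{2/5}$ there. As $\Theta$ is bounded and Lipschitz, the function
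\[
F(z)=z^{2/3}\,\frac{\Theta(z_0)-\Theta(z)}{z^{7/5}-z_0^{7/5}}
\qquad\text{satisfies}\qquad
|F(z)|\le\frac{C|z|^{4/15}}{1+|z-z_0|}\le\frac{C(1+|z_0|)^{4/15}}{(1+|z-z_0|)^{11/15}}.
\]
So $F$ is in the Hardy space, with norm at most $C(1+|z_0|)^{4/15}$. The claim follows from
\[
\Theta(z_0)D(-z_0^{7/5})=\sum c_ww^{-2/3}F(w)=\frac1{2\pi}\int_\R F(i\eta)k(-\eta)\,d\eta .
\]

\textbf{Step 3: the finite interval.} We have $\Psi_\lambda-\psi_\lambda=1_{(0,\infty)}\delta_\lambda$, where
\[
\delta_\lambda(t)=\int_{\max(t,T)}^\infty\kappa_\lambda(t'-t)e_\lambda(t')\,dt',\qquad
\hat\delta_\lambda(\xi)=\int_0^\infty\frac{e^{-(r+i\xi)T}}{r+i\xi}\,\frac{\lambda\varrho_\lambda(r)}{(-i\xi)^\gamma+\lambda}\,dr .
\]
Put $x_0=(-i\xi)^\gamma$ and $x_\pm=r^\gamma e^{\pm i\pi\gamma}$, and keep the notation $\lambda=w^{7/5}$. By \eqref{ML} and partial fractions,
\[
\sum_wc_w\frac{\lambda\varrho_\lambda(r)}{x_0+\lambda}
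=\frac1{2\pi ir}\sum_\pm\pm\,x_\pm\frac{x_\pm D(x_\pm)-x_0D(x_0)}{x_\pm-x_0}.
\]
Here $|x_\pm-x_0|\ge c(|x_\pm|+|x_0|)$, because $|\arg x_0|=3\pi/10$ and $|\arg x_\pm|=3\pi/5$. In \eqref{Dbound}, the point $x_0$ corresponds to an imaginary $z_0$ of modulus $|\xi|^{3/7}$, and $x_\pm$ corresponds to $z_0=r^{3/7}e^{\mp2\pi i/7}$. The bounds on $\Theta$ now give
\begin{align*}
\Big|\sum_wc_w\hat\delta_\lambda(\xi)\Big|
&\le C\|k\|(1+|\xi|)^{4/35}\int_0^\infty\frac{e^{Cr^{3/7}-rT}\,r^{-2/5}}{r+|\xi|}\,dr\\
&\le C\|k\|(1+|\xi|)^{4/35}\min\big(|\xi|^{-2/5},|\xi|^{-1}\big).
\end{align*}
This is $\|k\|$ times a fixed function in $L^2(\R)$. Therefore $\E k=W\big(1_{(0,\infty)}\sum c_w\delta_\lambda\big)$ extends to a Hilbert--Schmidt operator on $\K$. By \eqref{dilate}, $(1+Z-\E)k_w=w^{2/3}W\psi_\lambda$ for $w\in\Omega$. A compact perturbation of an operator that is bounded below has closed range, so $(1+Z-\E)\K=WM$.
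\end{proof}

\subsection{Proof of Theorem \ref{counter}}
Suppose that the no-regret control belongs to $S^*Y$ for every $y_d\in Y$. Let $\Pi$ be the orthogonal projection of $L^2(\R)$ onto $M$. Then $\Pi_W=W\Pi W^{-1}$ is the orthogonal projection onto $WM$.

\textbf{Step 1: a weighted inequality.} Given $g\in Y$, put $u=\zeta^{-1}(1-\Pi)S^*g$ and $y_d=Su+g$. Then $\Lambda u=0$ and $\zeta u+S^*(Su-y_d)=-\Pi S^*g\in M=S^*\mathcal Z$. By Theorem \ref{main}(b), $u$ is the no-regret control for $y_d$. Hence $\Pi$ maps $S^*Y=H^\nu(0,T)$ into itself, and it is bounded there by the closed graph theorem. Composing with restriction and extension by zero, we see that $\Pi$ is bounded on $H^\nu(\R)$. Since $7\nu/3=28/25$, this means that
\begin{equation}\label{weighted}
\big\|(1+|\eta|)^{28/25}\,\Pi_W\chi\big\|\le C\big\|(1+|\eta|)^{28/25}\chi\big\| .
\end{equation}

\textbf{Step 2: the high-frequency limit.} Define unitary operators on $L^2(\R)$ by
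\[
\mathcal U_n\chi(\eta)=\Theta(i\eta)\,n^{-1/2}\chi(\eta/n).
\]
We claim that $\mathcal U_n^*\Pi_W\mathcal U_n$ converges strongly to the orthogonal projection $P_-$ onto $\mathcal H^\perp$.

For fixed $z$ with $\operatorname{Re}z>0$, each factor of $\Theta(nz)$ with $w\in[n,2n]$ has modulus at most some $c(z)<1$. So $\Theta(nz)\to0$ by Lemma \ref{spectral}. Since Poisson kernels span a dense subspace of $L^1(\R)$, it follows that $\Theta(in\,\cdot)\to0$ weak-$*$ in $L^\infty(\R)$. For $\chi\in C_c(\R\setminus\{0\})$, the functions $\M\mathcal U_n\chi(\sigma)=n^{i\sigma}\M(\Theta(in\,\cdot)\chi)(\sigma)$ thus tend to $0$ boundedly and pointwise. As the matrix of $Z$ vanishes at infinity, $Z\mathcal U_n\to0$ and $Z^*\mathcal U_n\to0$ strongly. Also $\mathcal U_n\to0$ weakly, since the supports of these $\mathcal U_n\chi$ escape to infinity.

First let $\chi\in\mathcal H$, so that $\mathcal U_n\chi\in\Theta\mathcal H$ is orthogonal to $\K$. By Lemma \ref{structure} and the open mapping theorem, every unit vector of $WM$ is $(1+Z-\E)k$ for some $k\in\K$ with $\|k\|\le C$. Hence
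\[
\|\Pi_W\mathcal U_n\chi\|\le C\big(\|Z^*\mathcal U_n\chi\|+\|\E^*\mathcal U_n\chi\|\big)\to0 .
\]

Next let $\chi=\overline{k_w}$ with $w>0$; such functions span a dense subspace of $\mathcal H^\perp$. The function
\[
\chi_n(\eta)=n^{1/2}\,\frac{\Theta(i\eta)-\Theta(nw)}{nw-i\eta}
\]
lies in $\mathcal H$ and is orthogonal to $\Theta\mathcal H$, so $\chi_n\in\K$. Moreover $\|\chi_n-\mathcal U_n\chi\|=|\Theta(nw)|\,\|\chi\|\to0$. It follows that $Z\chi_n\to0$ and $\E\chi_n\to0$, and so the distance from $\mathcal U_n\chi$ to $WM$ tends to $0$. This proves the claim.

\textbf{Step 3: the contradiction.} Take $\chi=1_{[0,1]}$. Apply \eqref{weighted} to $\mathcal U_n\chi$ and divide by $n^{28/25}$. This gives
\[
\big\||\eta|^{28/25}\,\mathcal U_n^*\Pi_W\mathcal U_n\chi\big\|\le C\big\|(n^{-1}+|\eta|)^{28/25}\chi\big\|\le C'.
\]
By Step 2 and Fatou's lemma, $|\eta|^{28/25}P_-\chi\in L^2(\R)$. But for $\eta>1$,
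\[
|P_-\chi(\eta)|=\frac1{2\pi}\int_0^1\frac{d\eta'}{\eta-\eta'}\ge\frac1{2\pi\eta}.
\]
This contradiction proves the theorem.\qed

\section{Concluding remarks}\label{conclusion}

The three steps of the proof of Theorem \ref{main} use the equation only through the bounded operators $S$ and $R$ of \eqref{affine}. Formula \eqref{error} therefore holds for every problem with this cost and a state that is a continuous affine function of the control and of the missing datum.

By Remark \ref{compare}, a square integrable multiplier exists exactly when $u\in S^*Y$. Theorem \ref{counter} shows that this can fail with Neumann controls. We have not determined whether it can fail when all the controls are of Dirichlet type.

\begin{thebibliography}{99}

\bibitem{AC} M. Abdelli and C. Castro, \emph{Analysis and numerical approximation of optimal control for wave equations with incomplete data}, arXiv:2612.42793.

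\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{EHN} H. W. Engl, M. Hanke and A. Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, 1996.

\bibitem{FL} E. Fricain and P. Lef\`evre, \emph{$L^2$-M\"untz spaces as model spaces}, arXiv:1706.03347.

\bibitem{GM} R. Gorenflo and F. Mainardi, \emph{Fractional calculus: integral and differential equations of fractional order}, in Fractals and Fractional Calculus in Continuum Mechanics, Springer, 1997, 223--276.

\bibitem{LMMW} G. Leugering, G. Mophou, M. Moutamal and M. Warma, \emph{Optimal control problems of parabolic fractional Sturm--Liouville equations in a star graph}, Math. Control Relat. Fields 13 (2023), 771--807.

\bibitem{Lions71} J.-L. Lions, \emph{Optimal Control of Systems Governed by Partial Differential Equations}, Springer, 1971.

\bibitem{Lions92} J.-L. Lions, \emph{Contr\^ole \`a moindres regrets des syst\`emes distribu\'es}, C. R. Acad. Sci. Paris S\'er. I Math. 315 (1992), 1253--1257.

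\bibitem{Lions00} J.-L. Lions, \emph{Least regret control, virtual control and decomposition methods}, ESAIM Math. Model. Numer. Anal. 34 (2000), 409--418.

\bibitem{LM} J.-L. Lions and E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol. I, Springer, 1972.

\bibitem{MMW} G. Mophou, M. Moutamal and M. Warma, \emph{No-regret and low-regret controls of space-time fractional parabolic Sturm--Liouville equations in a star graph}, arXiv:2303.13978 (March 2023).

\bibitem{NOV} O. Nakoulima, A. Omrane and J. Velin, \emph{On the Pareto control and no-regret control for distributed systems with incomplete data}, SIAM J. Control Optim. 42 (2003), 1167--1184.

\bibitem{SY} K. Sakamoto and M. Yamamoto, \emph{Initial value/boundary value problems for fractional diffusion-wave equations and applications to some inverse problems}, J. Math. Anal. Appl. 382 (2011), 426--447.

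\bibitem{Schwartz} L. Schwartz, \emph{\'Etude des sommes d'exponentielles}, 2nd ed., Hermann, 1959.

\end{thebibliography}

\end{document}
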